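\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\I}{\mathrm i}
\newcommand{\di}{\mathrm d}
\newcommand{\Di}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\xn}{\xi^{(n)}}
\newcommand{\distTo}{\xrightarrow{\ \mathrm d\ }}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
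\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Uniform Limit Theory for the Minimal Contrast Estimator\\ of the Linear Fractional Stable Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the minimal contrast estimator of Ljungdahl and Podolskij for the parameter $(\sigma,\alpha,H)$ of the linear fractional stable motion, based on increments of order $k$. For a fixed parameter it is known to have a normal limit if $k>H+1/\alpha$ and a stable limit if $k<H+1/\alpha$. We determine its limit laws along all convergent parameter sequences. This covers the critical case and a regime in which normal and stable fluctuations coexist. The slow part of the error has rank one, and two linear combinations of the parameters retain the rate $\sqrt n$ down to a second phase transition, which lies exactly at $k=H+1/(2\alpha)$. As a consequence of the uniform theory, the parametric bootstrap gives confidence regions with asymptotically exact coverage, uniformly on compact sets and without knowledge of the regime.

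\bigskip\noindent\textit{Keywords:} linear fractional stable motion, limit theorems, phase transition, uniform inference, bootstrap, Poisson chaos.

\bigskip\noindent\textit{AMS 2020 subject classifications:} Primary 60G22, 62F12, 62E20; secondary 60F05, 60G52, 62F40.
\end{abstract}

\section{Introduction}

Self-similar processes with stationary increments are a standard model for data that look alike on different time scales. The Gaussian representative is the fractional Brownian motion \cite{MV}. For heavy-tailed data its usual substitute is the \emph{linear fractional stable motion} (lfsm)
\[
X_t=\int_\R\bigl\{(t-s)_+^{H-1/\alpha}-(-s)_+^{H-1/\alpha}\bigr\}\Di L_s .
\]
Here $H\in(0,1)$, powers of $x_+$ vanish for $x\le0$, and $L$ is a symmetric $\alpha$-stable L\'evy process with $\alpha\in(0,2)$ and scale $\sigma>0$. We are interested in inference on $\xi=(\sigma,\alpha,H)$ from $X_1,\dots,X_n$.

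The relevant statistics are averages of even functions of the $k$th order increments of $X$. They are asymptotically normal for $k>H+1/\alpha$ and asymptotically stable for $k<H+1/\alpha$; see \cite{BHP,BLP,PT,PTA}, and \cite{Hs,Su} for linear processes in discrete time. For the latter processes, Xiong, Xu and Yu \cite{XXY} have recently settled the critical case for a fixed model and a function in $L^1\cap L^2$.

On the statistical side, Mazur, Otryakhin and Podolskij \cite{MOP} estimated $\xi$ by combining the empirical characteristic function with the negative power variations of \cite{DI}. Ljungdahl and Podolskij \cite{LP} introduced a minimal contrast version and derived its limit for a fixed parameter with $k\ne H+1/\alpha$. The later extensions \cite{LP2,MP} concern the normal regime. Since the regime is unknown, confidence regions are a difficulty. The data-driven order of \cite{MOP} restores the rate $\sqrt n$ but leads to four limit regimes, and the resampling methods of \cite{LP} are supported by simulations and an informal argument.

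In this paper we strengthen the main theorem of \cite{LP} in three ways. First, we let the parameter vary with $n$ and identify all limit laws, so that the theory becomes uniform on compact sets. In particular we obtain the critical rate $\sqrt{n/\log n}$, and we correct the form of the stable limit. Second, we show that the slow error points in one explicit direction, and we determine exactly when the remaining directions are estimated at rate $\sqrt n$. The obstruction comes from pairs of large jumps of $L$. Third, we prove that the parametric bootstrap is uniformly valid across all regimes.

Our proofs use the Poisson chaos expansion; Poisson calculus was applied to these models in the normal regime in \cite{ALT,BPT}. The reduction to the effect of single jumps goes back to \cite{BLP,Su}, and the approximation by finitely dependent sequences to \cite{Hs,PT}. For linear processes, \cite[Proposition~2.2]{XXY} shows that the remainder of this reduction has variance $O(n)$ under the analogue of our condition $k>H+1/(2\alpha)$.

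Section~\ref{sec:not} introduces the estimator and recalls the result of \cite{LP}. Section~\ref{sec:main} states the limit theorems, and Section~\ref{sec:boot} applies them to confidence regions. The proofs are given in Section~\ref{sec:proofs}.

\section{Notation and recent results}\label{sec:not}

For $k,r\in\mathbb N$ we write
\[
\Delta^r_{i,k}X=\sum_{m=0}^k(-1)^m\binom km X_{i-rm},\qquad
h_{k,r}(x)=\sum_{m=0}^k(-1)^m\binom km(x-rm)_+^{H-1/\alpha},
\]
so that $\Delta^r_{i,k}X=\int h_{k,r}(i-s)\Di L_s$. Put $h_k=h_{k,1}$. The characteristic function of $\Delta^1_{i,k}X$ is
\[
\varphi_\vartheta(t)=\exp(-(\eta t)^\alpha),\quad t\ge0,\qquad\text{where }\eta=\sigma\|h_k\|_\alpha,\quad\vartheta=\vartheta(\xi)=(\eta,\alpha).
\]
We fix an order $k$, a power $p\in(-1/2,1)\setminus\{0\}$, a positive weight $w\in L^1(\R_+)$ and an open set $\Theta_0\subseteq(0,\infty)\times(0,2)$. The parameter space is
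\[
\Xi=\{\xi\in\Theta_0\times(0,1):p<\alpha/2\}.
\]
For $p<0$ it may be the whole range of the model. With
\[
\varphi_n(t)=\frac1n\sum_{i=k}^n\cos(t\Delta^1_{i,k}X),\qquad\psi_n(r)=\frac1n\sum_{i=rk}^n|\Delta^r_{i,k}X|^p,
\]
the \emph{minimal contrast estimator} $\xi_n=(\sigma_n,\alpha_n,H_n)$ is given by
\[
H_n=\frac1p\log_2\frac{\psi_n(2)}{\psi_n(1)},\qquad
(\sigma_n,\alpha_n)\in\argmin_{\theta\in\Theta_0}\int_0^\infty\bigl(\varphi_n(t)-\varphi_{\vartheta(\theta,H_n)}(t)\bigr)^2w(t)\Di t.
\]
We use a Borel choice of the minimiser. If $H_n\notin(0,1)$ or no minimiser exists, $\xi_n$ is a fixed point of $\Xi$. The asymptotic theory is governed by
\[
d=H-\frac1\alpha,\quad\gamma=k-d,\quad a=\frac1\gamma,\quad\beta=\alpha\gamma=1+\alpha(k-H),\quad q=\frac{d(d-1)\cdots(d-k+1)}{\|h_k\|_\alpha}.
\]
We have $\beta>1$ and $a<\alpha$, and $q=0$ exactly when $d=0$. The values $\beta=2$ and $\beta=3/2$ correspond to $k=H+1/\alpha$ and $k=H+1/(2\alpha)$. If $d\ge0$ and $\beta\le2$, then $k=1$ and $\beta<2$.

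\begin{theorem}[{\cite[Theorem~3.1]{LP}}]\label{thm:old}
Let $\xi\in\Xi$ be fixed, $p<1/2$ and $w$ continuous. Then $\xi_n\to\xi$ almost surely. If $\beta>2$, then $\sqrt n(\xi_n-\xi)$ has a normal limit. If $\beta<2$, then $n^{1-1/\beta}(\xi_n-\xi)$ has a $\beta$-stable limit.
\end{theorem}

This theorem is not used below. To describe our limits, set
\[
c_z=\frac2\pi\Gamma(1+z)\sin\frac{\pi z}2,\qquad\nu_z(\di x)=\frac{c_z}2|x|^{-1-z}\Di x.
\]
Then $\int(1-\cos xy)\,\nu_z(\di x)=|y|^z$ for $z\in(0,2)$. The jumps of $L/\sigma$ form a Poisson process $N$ with intensity $\mu(\di s,\di x)=\di s\,\nu_\alpha(\di x)$. The key variable is a compensated power variation of the large jumps,
\[
Z_n=\int_{(0,n]\times\R}\zeta(x)\,(N-\mu)(\di s,\di x),\qquad\zeta(x)=|qx|^a\one_{\{|qx|>1\}}.
\]
Its L\'evy measure is $n\omega y^{-1-\beta}\one_{\{y>1\}}\Di y$ with $\omega=c_\alpha|q|^\alpha/a$. We will use the normalisations
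\[
b_n=(n\omega)^{1/\beta},\qquad B_n^2=n\omega\int_1^{n^{1/\beta}}y^{1-\beta}\Di y.
\]
Let $\nabla$ be the gradient in $\vartheta$. The matrix $\Lambda=\int_0^\infty\nabla\varphi_\vartheta\nabla\varphi_\vartheta^\top w\Di t$ is invertible, because
\begin{equation}\label{eq:grad}
\nabla\varphi_\vartheta(t)=-(\eta t)^\alpha\varphi_\vartheta(t)\,\bigl(\alpha/\eta,\ \log(\eta t)\bigr)^\top.
\end{equation}
Let $J$ be the Jacobian of $(\eta,\alpha,H)\mapsto(\sigma,\alpha,H)$, which exists by Lemma~\ref{lem:norm}. On the open set $\{p<a\}$, which contains all $\xi\in\Xi$ with $\beta\le2$, we define $v(\xi)=J(v_\eta,v_\alpha,v_H)^\top$ by
\begin{equation}\label{eq:v}
\begin{pmatrix}v_\eta\\v_\alpha\end{pmatrix}=-\frac a{c_a}\Lambda^{-1}\int_0^\infty(\eta t)^a\varphi_\vartheta\nabla\varphi_\vartheta\,w\Di t,\qquad
v_H=\frac{(2^{1-1/\beta}-1)\,\Gamma((a-p)/\alpha)}{\beta c_a\,\Gamma(1-p/\alpha)\log2}.
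\end{equation}
Clearly $v_H>0$. By \eqref{eq:grad}, $c_av_\alpha/a$ is the slope in a weighted least squares fit of the decreasing function $(\eta t)^{a-\alpha}$ by an affine function of $\log(\eta t)$. Hence $v_\alpha<0$.

\section{Main results}\label{sec:main}

Let $\xn\to\xi_0=(\sigma_0,\alpha_0,H_0)$ be any convergent sequence in $\Xi$. The $n$th sample is generated under $\xn$, and $b_n$, $B_n$, $Z_n$ are evaluated at $\xn$. A subscript $0$ on a parameter refers to $\xi_0$. For $\beta_0<2$, let $S$ be the centred stable variable with L\'evy measure $y^{-1-\beta_0}\one_{\{y>0\}}\Di y$. The covariance matrix $\Sigma(\xi_0)$ is defined by \eqref{eq:Sigma} and \eqref{eq:Sigma2}.

\begin{theorem}\label{thm:main}
The following convergences hold.
\begin{enumerate}
\item If $k>H_0+1/\alpha_0$, then $\sqrt n(\xi_n-\xn)\distTo\cN(0,\Sigma(\xi_0))$.
\item If $k=H_0+1/\alpha_0$, then $nB_n^{-1}(\xi_n-\xn)\distTo\cN(0,v(\xi_0)v(\xi_0)^\top)$.
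\item If $k<H_0+1/\alpha_0$ and $b_n/\sqrt n\to\infty$, then $nb_n^{-1}(\xi_n-\xn)\distTo v(\xi_0)S$.
\item If $k<H_0+1/\alpha_0$ and $b_n/\sqrt n\to b\in[0,\infty)$, then
\[
\sqrt n(\xi_n-\xn)\distTo\mathcal G+b\,v(\xi_0)S,
\]
where $\mathcal G\sim\cN(0,\Sigma(\xi_0))$ is independent of $S$.
\end{enumerate}
In \textup{(i)} and \textup{(iv)} the matrix $\Sigma(\xi_0)$ is positive definite.
\end{theorem}

The theorem also holds along subsequences. Every sequence in a compact subset of $\Xi$ has a subsequence falling under one of the four cases, so the list of limits is complete. For a fixed critical parameter, (ii) reads
\[
\sqrt{n/\log n}\,(\xi_n-\xi)\distTo\cN\bigl(0,\tfrac\omega2vv^\top\bigr).
\]
If $(2-\beta)\log n\to x\in\R\setminus\{0\}$, then $B_n^2\sim\omega x^{-1}(e^{x/2}-1)\,n\log n$. The critical window therefore has width $1/\log n$. Case (iv) occurs only when $k=1$ and $H_0=1/\alpha_0$, that is, near the L\'evy motion. There the limit in Theorem~\ref{thm:old} is zero.

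We remark that \cite[Theorem~2.1(ii)]{LP}, following \cite[Theorem~2.2]{MOP}, describes the stable limits of $\psi_n$ and $\varphi_n$ as independent (we refer to the arXiv versions). This needs correction. Both statistics use even functions, so a large jump of either sign acts on both, and Proposition~\ref{prop:exp} shows that their limits are multiples of the same variable $S$.

Since the limits in (ii) and (iii) lie on a line, they give no rate for the two directions orthogonal to $v$. The next theorem deals with these.

\begin{theorem}\label{thm:second}
Assume that $H_0\ne1/\alpha_0$ and let $\lambda\in\R^3\setminus\{0\}$.
\begin{enumerate}
\item If $H_0+1/(2\alpha_0)<k\le H_0+1/\alpha_0$, then
\[
\sqrt n\bigl(\xi_n-\xn-n^{-1}v(\xn)Z_n\bigr)\distTo\cN(0,\Sigma(\xi_0)),
\]
jointly with, and independently of, the limit in Theorem~\ref{thm:main}. If $\lambda^\top v(\xi_0)=0$, then $\lambda^\top\Sigma(\xi_0)\lambda>0$.
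\item If $k=H_0+1/(2\alpha_0)$ and $\xn\equiv\xi_0$, then $\sqrt n\,|\lambda^\top(\xi_n-\xi_0)|\to\infty$ in probability.
\item If $k<H_0+1/(2\alpha_0)$ and $\xn\equiv\xi_0$, then for some $\eps>0$
\[
\liminf_{n\to\infty}\p\bigl(n^{1-1/(2\beta_0-1)}|\lambda^\top(\xi_n-\xi_0)|>\eps\bigr)>0.
\]
\end{enumerate}
\end{theorem}

Thus, for fixed $\xi$, the space of vectors $\lambda$ for which $\lambda^\top\xi_n$ is $\sqrt n$-consistent has dimension
\[
\begin{cases}
3&\text{if $\beta>2$ or $d=0$},\\
2&\text{if $3/2<\beta\le2$ and $d\ne0$},\\
0&\text{if $\beta\le3/2$ and $d\ne0$}.
\end{cases}
\]
Every non-zero vector in this space gives a non-degenerate normal limit. In the last case we obtain only lower bounds, and no limit law, for the directions orthogonal to $v$.

\section{Parametric bootstrap and choice of the order}\label{sec:boot}

Fix $\delta\in(0,1)$ and a non-zero seminorm $|\cdot|_*$ on $\R^3$. Let $u_n(\xi)$ be the $(1-\delta)$-quantile of $|\xi_n-\xi|_*$ under $\p_\xi$. The parametric bootstrap region is
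\[
\mathcal C_n=\{\xi:|\xi_n-\xi|_*\le u_n(\xi_n)\}.
\]
It only requires simulation from the fitted model. Unlike the procedure in \cite[Section~4.2]{LP}, it uses bootstrap quantiles and no normal approximation.

\begin{theorem}\label{thm:boot}
Let $\mathcal K\subset\Xi$ be compact, and suppose that $|v(\xi)|_*>0$ for all $\xi\in\mathcal K$ with $\beta\le2$. Then
\begin{equation}\label{eq:cover}
\sup_{\xi\in\mathcal K}\bigl|\p_\xi(\xi\in\mathcal C_n)-(1-\delta)\bigr|\to0.
\end{equation}
\end{theorem}

Since $v_\alpha<0<v_H$, the condition always holds for balls in any norm, for intervals for $\alpha$ and for intervals for $H$. This includes the order $k=1$. For an interval for $\sigma$ alone, the first coordinate of $v$ must not vanish.

That restriction disappears if we interpolate the data-driven order $2+\lfloor1/\widehat\alpha\rfloor$ of \cite{MOP}. Write $\xi_{n,k}=(\sigma_{n,k},\alpha_{n,k},H_{n,k})$ for the estimator of order $k$, and put
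\[
\widetilde\xi_n=\sum_{k\ge1}\chi_k(\alpha_{n,1})\,\xi_{n,k},\qquad\chi_k(\alpha)=(1-|k-2-1/\alpha|)_+.
\]

\begin{corollary}\label{cor:blend}
Whenever $\xn\to\xi_0$ in $\Xi$, the sequence $\sqrt n(\widetilde\xi_n-\xn)$ converges to a non-degenerate centred normal law that depends only on $\xi_0$. The bootstrap region built from $\widetilde\xi_n$ satisfies \eqref{eq:cover} for every compact $\mathcal K\subset\Xi$ and every non-zero seminorm.
\end{corollary}

\section{Proofs}\label{sec:proofs}

Throughout, $\xi$ ranges over a small compact neighbourhood of $\xi_0$. The constants $C$ are uniform on this neighbourhood and may change from line to line. In statements about $n\to\infty$ we take $\xi=\xn$. We put
\[
A_n=\sqrt n\ \text{ if }\beta_0>2,\qquad A_n=B_n\ \text{ if }\beta_0=2,\qquad A_n=\sqrt n\vee b_n\ \text{ if }\beta_0<2.
\]

\subsection{Kernel estimates and chaos expansions}

For $j=(k,r)$ with $r\in\{1,2\}$, let $g_j=h_{k,r}/\|h_{k,r}\|_\alpha$ and $Y_i^j=\sigma^{-1}\int g_j(i-s)\Di L_s$. Each $Y^j_i$ has the law of a variable $Y$ with characteristic function $e^{-|t|^\alpha}$. We have $\|h_{k,r}\|_\alpha=r^H\|h_k\|_\alpha$. Writing differences as integrals of derivatives gives
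\begin{equation}\label{eq:g}
g_j(u)=q_j\,\E(u-rU)^{-\gamma}\quad(u>rk),\qquad q_j=r^{k-H}q,
\end{equation}
where $U$ is a sum of $k$ independent uniform variables on $[0,1]$. In particular $|g_j(u)|\le C|d|u^{-\gamma}$ for $u\ge4k$.

\begin{lemma}\label{lem:norm}
The map $(\alpha,H)\mapsto\|h_k\|_\alpha$ is $C^1$. It is $C^2$ near every point with $d\ne0$ and $\beta\le2$.
\end{lemma}

\begin{proof}
We use the coordinates $(\alpha,d)$. If $d_0\ge0$, then $\alpha_0>1$, so $|y|^\alpha$ is $C^1$ in $(y,\alpha)$. Locally, $h_k$ and $\partial_dh_k$ are bounded by $C(x-m)^{-\eps}$ on $(m,m+1]$, $m\le k$, and by $Cx^{d_0-k+\eps}$ for $x>k+1$. We may therefore differentiate once under the integral.

Now let $d_0<0$. The polynomials $P_{k,m}(z)=\sum_{i\le m}(-1)^{m-i}\binom kiz^i$ satisfy
\[
P_{k,0}=1,\qquad P_{k,m}(z)=\tbinom{k-1}mz^m+(z-1)P_{k-1,m-1}(z).
\]
Hence $P_{k,m}(z)\ge z^m$ for $z\ge1$ and $m<k$. The formula $x^d=\Gamma(-d)^{-1}\int_0^\infty e^{-xt}t^{-d-1}\Di t$, with $z=e^t$, yields $(-1)^mh_k(x)\ge(x-m)^d$ on $(m,m+1]$ for $m<k$. By \eqref{eq:g}, $h_k$ has no zero in $(k,\infty)$ either. Thus $|h_k(x)|\asymp(x-m)^d$ on $(m,m+1]$ for $m\le k$, and $|h_k(x)|\asymp x^{-\gamma}$ for $x>k+1$. On these intervals the first two $d$-derivatives of $h_k$ are bounded by $|h_k|$ times logarithmic factors, so we may differentiate twice. The same applies when $k=1$ and $d_0>0$, where $h_1(x)=x^d-(x-1)_+^d>0$. This covers all points with $d\ne0$ and $\beta\le2$.
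\end{proof}

We call a $\xi$-dependent function \emph{elementary} if it has the form $\mathsf c(\xi)|y|^p$ or $\int\cos(\eta ty)\mathsf c(\xi,t)\pi(\di t)$. Here $\pi$ is a finite measure on $\R_+$, and $\mathsf c$ is bounded and continuous in $\xi$. A sequence
\[
F_i=\sum_jf_j(Y_i^j),\qquad i\in\Z,
\]
is \emph{admissible} if the sum runs over finitely many distinct $j$ and each $f_j$ is a finite sum of elementary functions. We write $T_n=T_n(F)=\sum_{i=1}^n(F_i-\E F_i)$. For Corollary~\ref{cor:blend} we allow several orders $k$, provided that all of them have $\beta_0>2$. Each $j$ is then treated with its own exponents, and upper bounds use the smallest order.

For such functions we have
\[
\Phi_j(y):=\E f_j(Y+y)-\E f_j(Y)=\int_\R(\cos ty-1)e^{-|t|^\alpha}M_j(\di t),
\]
where $M_j$ is a symmetric finite signed measure plus a multiple of $\nu_p$. Indeed, $|y|^p$ corresponds to $M=-\nu_p$; for $p<0$ this is Parseval's identity. Also $p\,\E|Y|^p=c_p\Gamma(1-p/\alpha)$. As $p<\alpha/2$, it follows that
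\begin{equation}\label{eq:Phi}
|\Phi_j(y)|\le C(y^2\wedge|y|^{p_+}),\qquad\int|t|^{\alpha/2}(1+t^2)e^{-\eps|t|^\alpha}|M_j|(\di t)\le C_\eps\quad(\eps>0).
\end{equation}

We recall the chaos expansion \cite[Chapter~18]{LaPe}. Let $F$ be a square integrable function of $N$, and let $D_zF$ be its change when the point $z$ is added to $N$. Put $K_m(z_1,\dots,z_m)=\E D_{z_1}\cdots D_{z_m}F$. Then $F-\E F$ is the orthogonal sum of the multiple integrals $\Pi_mF=I_m(K_m)/m!$, $m\ge1$, and
\[
\cov(\Pi_mF,\Pi_mF')=\frac1{m!}\int K_mK_m'\Di\mu^m.
\]
Conditioning on the restriction of $N$ to a set $E$ multiplies $K_m$ by $\one_{E^m}$. Adding the point $(s,x)$ increases $Y_i^j$ by $xg_j(i-s)$. Hence the kernels of $F_i$ are
\begin{equation}\label{eq:K}
K_{m,i}=\sum_j\int\prod_{l=1}^m\bigl(e^{\I tx_lg_j(i-s_l)}-1\bigr)e^{-|t|^\alpha}M_j(\di t),\qquad K_{1,i}=\sum_j\Phi_j(xg_j(i-s)).
\end{equation}
We will repeatedly use the identity
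\begin{equation}\label{eq:fbm}
\int(e^{\I xy}-1)(e^{-\I xy'}-1)\,\nu_\alpha(\di x)=|y|^\alpha+|y'|^\alpha-|y-y'|^\alpha.
\end{equation}
The next lemma is a chaos version of the covariance bounds in \cite{PTA}.

\begin{lemma}\label{lem:cov}
Let $\rho_l=(l^{-\beta/2}+|d|^\alpha l^{1-\beta})\log(l+1)$. There is an $l_0$ such that
\[
\sum_{m\ge m_0}\frac1{m!}\int|K_{m,0}K_{m,l}|\Di\mu^m\le C\rho_l^{m_0},\qquad l\ge l_0,\quad m_0\in\{1,2\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fbm} and the Cauchy--Schwarz inequality in $x$,
\begin{equation}\label{eq:CS}
\int|e^{\I txg_j(-s)}-1|\,|e^{\I t'xg_{j'}(l-s)}-1|\Di\mu\le2|tt'|^{\alpha/2}\int_0^\infty|g_j(u)g_{j'}(u+l)|^{\alpha/2}\Di u.
\end{equation}
Split the last integral at $4k$ and $l$. By \eqref{eq:g}, for large $l$ it is at most
\[
Cl^{-\beta/2}+C|d|^\alpha\Bigl(l^{-\beta/2}\int_1^lu^{-\beta/2}\Di u+l^{1-\beta}\Bigr)\le C\rho_l.
\]
For $l\ge l_0$ the right side of \eqref{eq:CS} is therefore also at most $(|t|^\alpha+|t'|^\alpha)/2$. The claim follows from \eqref{eq:K}, the inequality $\sum_{m\ge m_0}y^m/m!\le y^{m_0}e^y$ and \eqref{eq:Phi}.
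\end{proof}

To compare different parameters, multiply $K_m$ by the square root of the Lebesgue density of $\mu^m/m!$. We call a $\xi$-dependent functional \emph{continuous} if these weighted kernels depend continuously on $\xi$ in the fixed space $\bigoplus_{m\ge1}L^2(\R^{2m})$. This property is preserved by sums, time shifts, chaos projections and conditioning on $N$ restricted to a fixed set. Covariances of continuous functionals are continuous in $\xi$.

Admissible variables $F_i$ are continuous. Indeed, for an elementary $f$ the weighted kernels of $f(Y_i^j)$ converge almost everywhere along convergent parameter sequences, and their squared norm $\var f(Y)$ converges too. The Riesz--Scheff\'e lemma then gives convergence in norm.

\subsection{The effect of a single jump}

The total effect of a jump is $G(s,x)=\sum_{i\in\Z}K_{1,i}(s,x)$, which has period one in $s$. If $\beta_0>2$ we set $\kappa=0$. If $\beta_0\le2$, then $\gamma p_+<1$, and we set
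\begin{equation}\label{eq:kappa}
\kappa=\kappa(F)=\sum_j\int_0^\infty\Phi_j(r^{k-H}y^{-\gamma})\Di y=-\frac a{c_a}\sum_jr^{1-1/\beta}\int|t|^ae^{-|t|^\alpha}M_j(\di t).
\end{equation}
In both cases let $\widetilde G(s,x)=G(s,x)-\kappa\zeta(x)$.

\begin{lemma}\label{lem:one}
The functional $I_1(\one_{(0,1]}(s)\widetilde G)$ is square integrable and continuous.
\end{lemma}

\begin{proof}
Let $u=1-s\in[0,1)$ and let $R\ge4k$ be an integer. We decompose
\begin{equation}\label{eq:Gdec}
\widetilde G=\sum_j\sum_{0\le i<R}\Phi_j(xg_j(i+u))+\Bigl[\sum_j\int_{R+1}^\infty\Phi_j(q_jxy^{-\gamma})\Di y-\kappa\zeta(x)\Bigr]+E_R(u,x),
\end{equation}
where
\[
E_R(u,x)=\sum_j\sum_{i\ge R}\int_0^1\bigl\{\Phi_j(xg_j(i+u))-\Phi_j(xq_j(i+1+y)^{-\gamma})\bigr\}\Di y.
\]
The first term of \eqref{eq:Gdec} is a finite sum of restricted kernels $K_{1,i}$, so it gives a continuous functional.

The bracket is bounded by $C_R(x^2\wedge|x|^z)$ for some $z<\alpha_0/2$. If $\beta_0>2$, this follows from \eqref{eq:Phi} with $a_0\vee p_+<z<\alpha_0/2$. If $\beta_0\le2$, the bracket is $O(|qx|^2)$ for $|qx|\le1$, while for $|qx|>1$ it equals $-\sum_j\int_0^{R+1}\Phi_j(q_jxy^{-\gamma})\Di y=O(|x|^{p_+})$. By dominated convergence it also gives a continuous functional.

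It remains to show that $E_R\to0$ uniformly in $L^2$. Terms with $q_j=0$ vanish, and by evenness we may assume $q_j>0$. Fix $y\in[0,1]$ and put $y_i=q_j(i+1+y)^{-\gamma}$ and $y_i'=g_j(i+u)$. By \eqref{eq:g},
\[
q_j(i+2)^{-\gamma}\le y_i\le y_i'\le q_j(i-2k)^{-\gamma}.
\]
Thus the intervals $[y_i,y_i']$ have length at most $Ci^{-\gamma-1}$, and they do not overlap when $i$ stays in one residue class modulo $2k+2$. By \eqref{eq:fbm}, the functions $e_i(x)=e^{\I txy_i'}-e^{\I txy_i}$ satisfy
\[
\|e_i\|^2_{L^2(\nu_\alpha)}\le C|t|^\alpha i^{-\beta-\alpha}.
\]
If $\alpha\le1$, then \eqref{eq:fbm} and the concavity of $y^\alpha$ show that distinct $e_i$ in one residue class have non-positive inner products. Within each class the squared norm of a sum is then at most the sum of the squared norms. If $\alpha>1$, we use the triangle inequality. In both cases every partial sum of $\sum_{i\ge R}e_i$ has norm at most $C|t|^{\alpha/2}R^{(1-\beta)/2}$. Minkowski's inequality in $(t,y)$, \eqref{eq:Phi} and Fatou's lemma give $\|E_R(u,\cdot)\|_{L^2(\nu_\alpha)}\le CR^{(1-\beta)/2}$.
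\end{proof}

\begin{lemma}\label{lem:Z}
If $\beta_0=2$, then $B_n/\sqrt n\to\infty$ and $Z_n/B_n\distTo\cN(0,1)$. If $\beta_0<2$, then $\E|Z_n|\le Cb_n$, and $Z_n/b_n\distTo S$ whenever $b_n\to\infty$.
\end{lemma}

\begin{proof}
Let $\beta_0=2$, so that $\omega$ is bounded away from zero. By Fatou's lemma,
\[
\frac{B_n^2}{n\omega}=\int_1^{n^{1/\beta}}y^{1-\beta}\Di y\to\infty,\qquad\frac{B_n^2}{n^{2/\beta}\omega}=\int_{n^{-1/\beta}}^1y^{1-\beta}\Di y\to\infty.
\]
The part of $Z_n$ with $\zeta>n^{1/\beta}$ has $L^1$-norm $O(n^{1/\beta})=o(B_n)$. The other part has variance $B_n^2$ and jumps of size $o(B_n)$, so it is asymptotically normal.

If $\beta_0<2$ and $q\ne0$, then $Z_n/b_n$ is centred with L\'evy measure $y^{-1-\beta}\one_{\{y>1/b_n\}}\Di y$. This gives the convergence. The moment bound follows by estimating the jumps below $1$ in $L^2$ and the others in $L^1$. If $q=0$, then $Z_n=0$.
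\end{proof}

Put $W_i=\sum_{m\ge2}\Pi_mF_i$. If $\beta_0>3/2$ or $d_0=0$, then $\sum_l\rho_l^2<\infty$ at $\xi_0$. By Lemmas~\ref{lem:cov} and~\ref{lem:one} we may then define, at $\xi_0$,
\begin{equation}\label{eq:Sigma}
\Sigma(F)=\int_{(0,1]\times\R}\widetilde G^2\Di\mu+\sum_{l\in\Z}\cov(W_0,W_l).
\end{equation}

\begin{proposition}\label{prop:exp}
Let $F$ be admissible and $\widetilde T_n=T_n-\kappa Z_n$.
\begin{enumerate}
\item If $\beta_0<2$, then $\E|\widetilde T_n|\le C\sqrt n+o(b_n)$.
\item Suppose that $\beta_0>3/2$, or that $\beta_0<2$ and $b_n=O(\sqrt n)$. Then $\widetilde T_n/\sqrt n\distTo\cN(0,\Sigma(F))$. If $\beta_0\le2$, this sequence is asymptotically independent of $Z_n/A_n$.
\end{enumerate}
In particular, $T_n=O_\p(A_n)$ in all cases.
\end{proposition}

\begin{proof}
Let $V_i=I_1(\one_{(i-1,i]}(s)\widetilde G)+W_i$. Then
\[
\widetilde T_n-\sum_{i=1}^nV_i=I_1\Bigl(\one_{\{s\le0\}}\sum_{i=1}^nK_{1,i}-\one_{\{0<s\le n\}}\sum_{i>n}K_{1,i}\Bigr).
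\]
Each lag $u=i-s$ occurs here at most $2(1+u\wedge n)$ times, and $\int|\Phi_j(xy)|\nu_\alpha(\di x)\le C|y|^\alpha$. Therefore
\begin{equation}\label{eq:bdry}
\E\Bigl|\widetilde T_n-\sum_{i=1}^nV_i\Bigr|\le C\sum_j\int_0^\infty(1+u\wedge n)|g_j(u)|^\alpha\Di u\le C\bigl(1+|d|^\alpha n^{(2-\beta)_+}\log n\bigr).
\end{equation}
With $\eps_n=|d|^\alpha n^{(2-\beta)\vee(1/2)}\log^2n$, the right side is at most $C(1+\eps_n)$. Moreover,
\begin{equation}\label{eq:tail}
\sum_{l_1<l\le n}\rho_l^2\le2\sum_{l>l_1}l^{-\beta}\log^2(l+1)+C\eps_n^2/n.
\end{equation}
If $\beta_0<2$, the relations $|d|^\alpha\asymp b_n^\beta/n$ and $b_n\le Cn^{1/\beta}$ give
\[
\eps_n\le Cb_n\,n^{(2-\beta-1/\beta)\vee(1/2-1/\beta)}\log^2n=o(b_n).
\]
The first chaos parts of the $V_i$ are orthogonal. Lemma~\ref{lem:cov} and \eqref{eq:tail} thus yield $\var\sum_{i\le n}V_i\le C(n+\eps_n^2)$, and (i) follows.

Under the assumptions of (ii) we have $\beta_0>3/2$ or $d_0=0$. The bound \eqref{eq:bdry} is $o(\sqrt n)$, and
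\begin{equation}\label{eq:tail2}
\lim_{l_1\to\infty}\limsup_{n\to\infty}\sum_{l_1<l\le n}\rho_l^2=0.
\end{equation}
This is immediate for $\beta_0>3/2$, and otherwise follows from $\eps_n=o(\sqrt n)$.

For $R\in\mathbb N$, let $V_i^R$ be the conditional expectation of $V_i$ given $N$ on $(i-R,i]\times[-R,R]$. This is a stationary $R$-dependent sequence whose covariances are continuous in $\xi$. Its moments of order $2+\eps$ are uniformly bounded for some $\eps>0$. To see this, note that $F_i$ has such moments, and that $K_{1,i}$ is bounded in $L^2(\mu)\cap L^{2+\eps}(\mu)$ by \eqref{eq:Phi}. On $(0,1]\times[-R,R]$ the function $\widetilde G$ is a finite sum of these kernels plus $O(x^2)$. The claim now follows from Rosenthal's inequality $\|I_1(f)\|_{2+\eps}\le C(\|f\|_2+\|f\|_{2+\eps})$.

A centred, row-wise stationary, $R$-dependent array with bounded moments of order $2+\eps$ and convergent covariances obeys the central limit theorem \cite{Berk}. Hence $n^{-1/2}\sum_{i\le n}V_i^R$ has a normal limit with variance $\sum_l\cov(V_0^R,V_l^R)$, evaluated at $\xi_0$. Lemma~\ref{lem:cov} bounds absolute values of kernels, so it also applies to their restrictions. This variance therefore tends to $\Sigma(F)$ as $R\to\infty$, and for $l_1\ge l_0$
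\[
\frac1n\var\sum_{i=1}^n(V_i-V_i^R)\le(2l_1+1)\var(V_0-V_0^R)+C\sum_{l_1<l\le n}\rho_l^2.
\]
Let $n$, $R$ and $l_1$ tend to infinity in this order. By continuity, martingale convergence and \eqref{eq:tail2}, the right side vanishes. This proves the central limit theorem.

Finally let $\beta_0\le2$. The part of $Z_n$ with $|x|>R$ is independent of all $V_i^R$. The part with $|x|\le R$ is $O_\p(\sqrt n)=o_\p(A_n)$ if $d_0\ne0$, and it vanishes for large $n$ if $d_0=0$. This proves the asymptotic independence.
\end{proof}

\begin{lemma}\label{lem:pos}
Suppose that, at $\xi_0$, the variance \eqref{eq:Sigma} is defined, $\widetilde G=G$ and $\Sigma(F)=0$. Then
\begin{enumerate}
\item $\sum_j\|g_j\|_z^z\int\Phi_j\Di\nu_z=0$ for all $z$ near $\alpha$;
\item no $f_j$ is a non-zero multiple of $|y|^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each chaos contributes a non-negative amount to \eqref{eq:Sigma}. Hence $G=0$ almost everywhere, and
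\begin{equation}\label{eq:zero}
\sum_{l\in\Z}\sum_{j,j'}\cov\bigl(\Pi_mf_j(Y_0^j),\Pi_mf_{j'}(Y_l^{j'})\bigr)=0,\qquad m\ge2.
\end{equation}
Integrating $G$ over $(0,1]\times\R$ against $\di s\,\nu_z(\di x)$ gives (i). The integral converges absolutely for $z$ near $\alpha$.

Write $\mathsf s=|t|^\alpha+|t'|^\alpha$. By \eqref{eq:K} and \eqref{eq:fbm}, a term of \eqref{eq:zero} equals
\[
\frac1{m!}\iint\tau^me^{-\mathsf s}M_j(\di t)M_{j'}(\di t'),\qquad\tau=\mathsf s-\|tg_j-t'g_{j'}(\cdot+l)\|_\alpha^\alpha.
\]
Consider an off-diagonal term, that is, $(j',l)\ne(j,0)$. The integer translates of $x_+^d$ are linearly independent, and the Laurent polynomials $y^l(1-y^r)^k$ are pairwise non-proportional. So $g_j$ and $g_{j'}(\cdot+l)$ are linearly independent, and for some $c>0$
\[
c\,\mathsf s\le\|tg_j-t'g_{j'}(\cdot+l)\|_\alpha^\alpha\le2^{(\alpha-1)_+}\mathsf s.
\]
Together with \eqref{eq:CS} for large $|l|$, this gives one $\varrho<1$ such that $|\tau|\le\varrho\,\mathsf s$ in all off-diagonal terms. Fix $x\in(1,1/\varrho)$. As in Lemma~\ref{lem:cov}, the off-diagonal terms multiplied by $x^m$ are absolutely summable over $l$ and $m\ge2$. By \eqref{eq:zero}, we get $\sum_mx^m\var\Pi_mf_j(Y_0^j)<\infty$ for every $j$.

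For $f_j(y)=|y|^p$, however, Tonelli's theorem shows that the sum over even $m$ is
\[
\iint\bigl\{\cosh\bigl(x(\mathsf s-|t-t'|^\alpha)\bigr)-1\bigr\}e^{-\mathsf s}\,|\nu_p|(\di t)\,|\nu_p|(\di t').
\]
Since $x>1$, this integral diverges on the strip $|t-t'|\le1$. This proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:second}(i)}\label{sec:pmain}

Define admissible sequences by
\[
\begin{pmatrix}F_i^\eta\\F_i^\alpha\end{pmatrix}=\Lambda^{-1}\int_0^\infty\cos(\eta tY_i^{k,1})\nabla\varphi_\vartheta(t)w(t)\Di t,\qquad F_i^H=\frac{|Y_i^{k,2}|^p-|Y_i^{k,1}|^p}{p\,\E|Y|^p\log2},
\]
and put
\begin{equation}\label{eq:Sigma2}
F^\xi=J(F^\eta,F^\alpha,F^H)^\top,\qquad\lambda^\top\Sigma(\xi_0)\lambda=\Sigma(\lambda^\top F^\xi).
\end{equation}
For $\beta_0\le2$, inserting these functions in \eqref{eq:kappa} gives \eqref{eq:v}. Thus $\kappa(F^\xi)=v(\xi)$.

\paragraph{Linearisation.}
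We have $\psi_n(r)=(r^H\eta)^pn^{-1}\sum_{i=rk}^n|Y_i^{k,r}|^p$. Proposition~\ref{prop:exp} and Taylor's formula give
\[
n(H_n-H)=T_n(F^H)+O_\p(A_n^2/n).
\]
By Lemma~\ref{lem:cov} and dominated convergence, $\varphi_n\to\varphi_{\vartheta_0}$ in $L^2(w\Di t)$ in probability. Furthermore, $\varphi_{\vartheta'}\to\varphi_{\vartheta_0}$ in this space forces $\vartheta'\to\vartheta_0$. Indeed, along a subsequence $\alpha'\log(\eta't)$ converges to $\alpha_0\log(\eta_0t)$ at two different points $t$.

Consequently, with probability tending to one, the contrast attains its minimum over $\vartheta'\in(0,\infty)\times(0,2)$, and all minimisers lie in any prescribed neighbourhood of $\vartheta_0$. For $H_n$ near $H_0$, a small such neighbourhood is contained in $\vartheta(\Theta_0,H_n)$. So $\vartheta_n=\vartheta(\xi_n)$ is consistent and satisfies the first order condition with probability tending to one.

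The $\vartheta$-derivatives of $\varphi_\vartheta(t)$ up to order three are bounded uniformly in $t$. The first order condition therefore reads
\[
0=\int(\varphi_n-\varphi_\vartheta)\nabla\varphi_\vartheta w\Di t+\Bigl(\int(\varphi_n-\varphi_\vartheta)\nabla^2\varphi_\vartheta w\Di t-\Lambda\Bigr)(\vartheta_n-\vartheta)+O(|\vartheta_n-\vartheta|^2).
\]
Up to $O(1/n)$, both integrals are centred averages of admissible sequences, so they are $O_\p(A_n/n)$. Hence $n(\vartheta_n-\vartheta)=T_n((F^\eta,F^\alpha)^\top)+O_\p(A_n^2/n)$. Lemma~\ref{lem:norm} now yields
\begin{equation}\label{eq:lin}
n(\xi_n-\xi)=T_n(F^\xi)+\begin{cases}o_\p(A_n)&\text{always},\\O_\p(A_n^2/n)&\text{if $d_0\ne0$ and $\beta_0\le2$}.\end{cases}
\end{equation}
If $3/2<\beta_0\le2$, then $A_n^2/n=o(\sqrt n)$. All asserted convergences follow from \eqref{eq:lin}, Proposition~\ref{prop:exp}, Lemma~\ref{lem:Z} and the Cram\'er--Wold device.

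\paragraph{Non-degeneracy.}
Let $F=\lambda^\top F^\xi$. We have $\widetilde G=G$ at $\xi_0$ in each case where positivity is claimed. This holds by definition in Theorem~\ref{thm:main}(i), because $q=0$ in Theorem~\ref{thm:main}(iv), and because $\lambda^\top v=0$ in Theorem~\ref{thm:second}(i).

Suppose that $\Sigma(F)=0$, and consider the sum in Lemma~\ref{lem:pos}(i), which is linear in $F$. For $(F^\eta,F^\alpha)^\top$ we have
\[
\int\Phi\Di\nu_z=-\Lambda^{-1}\int_0^\infty(\eta t)^z\varphi_\vartheta\nabla\varphi_\vartheta\,w\Di t.
\]
By \eqref{eq:grad}, this vector has value $(\eta/\alpha,0)^\top$ and derivative $(0,1)^\top$ at $z=\alpha$. The contribution of $F^H$ vanishes at $z=\alpha$. The sum at $z=\alpha$ is therefore $\lambda_\sigma\sigma/\alpha$, so $\lambda_\sigma=0$. Then $f_{k,2}$ is $\lambda_H$ times a non-zero multiple of $|y|^p$, so $\lambda_H=0$ by Lemma~\ref{lem:pos}(ii). Now the sum equals $\lambda_\alpha(z-\alpha)(1+o(1))$ as $z\to\alpha$, and $\lambda_\alpha=0$. Thus $\lambda=0$.\qed

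\subsection{Proof of Theorem~\ref{thm:second}(ii) and (iii)}

Here $\xi=\xi_0$, $d\ne0$ and $\beta\le3/2$. If $\lambda^\top v\ne0$, both claims follow from Theorem~\ref{thm:main}(iii). So let $F=\lambda^\top F^\xi$ with $\kappa(F)=0$. Since $2/\beta-1<1/(2\beta-1)$, the remainder in \eqref{eq:lin} is negligible, and it suffices to study $T_n=T_n(F)$. We perturb $N$ in a way that is hard to detect but moves $T_n$; see \cite{Ch} for this general principle.

\paragraph{Step 1: a pair of jumps with non-zero effect.}
Write
\[
\Psi(y)=\sum_j\Phi_j(r^{k-H}y)=\int(\cos ty-1)M^*(\di t).
\]
The symmetric measure $M^*$ has a density, and $\int|t|^a|M^*|(\di t)<\infty$. It is not zero. If $F^H$ does not occur in $F$, this follows from \eqref{eq:grad} and $w>0$. Otherwise, the term with $r=2$ has density proportional to $|t|^{-1-p}\exp(-2^{1-\beta}|t|^\alpha)$. It cannot cancel against the term with $r=1$, which integrates $e^{c|t|^\alpha}\one_{\{|t|>1\}}$ for every $c<1$.

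For $u>0$ define
\[
\Upsilon(y,y',u)=\int_\R\Psi\bigl(ys_+^{-\gamma}+y'(s-u)_+^{-\gamma}\bigr)\Di s.
\]
This function is finite and continuous by \eqref{eq:Phi}, because $\gamma p_+<1<2\gamma$. Also $\Upsilon(y,0,u)=\kappa|y|^a=0$. Hence
\[
\Upsilon(y,y',1)+\Upsilon(y,-y',1)=2\int\!\!\int_0^\infty\cos\bigl(ty(1+s)^{-\gamma}\bigr)\bigl(\cos(ty's^{-\gamma})-1\bigr)\Di s\,M^*(\di t).
\]
Substitute $s=|y'|^as'$ and divide by $|y'|^a$. As $y'\to0$, the result tends to
\[
-\frac{2a}{c_a}\int\cos(ty)|t|^aM^*(\di t),
\]
which is non-zero for some $y>0$ by uniqueness of Fourier transforms. So there is a compact box $\cB\subset\{yy'\ne0,\ 3/4<u<5/4\}$ with non-empty interior on which $\Upsilon$ has no zero.

\paragraph{Step 2: adding such a pair.}
Let $\ell=\ell(n)$ satisfy $\sqrt n=O(\ell)$ and $\ell=o(n)$. Let $\cA(\ell)$ be the set of pairs $((s,x),(s',x'))$ such that $0<s\le n/2$, both $s$ and $s'$ have distance at least $1/4$ from $\Z$, and
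\[
(y,y',u):=\bigl(qx\ell^{-\gamma},\ qx'\ell^{-\gamma},\ (s'-s)/\ell\bigr)\in\cB.
\]
Let $D^\pm$ be the change of $T_n$ when $(s,\pm x)$ and $(s',\pm x')$ are added to $N$. We claim that, uniformly on $\cA(\ell)$,
\begin{equation}\label{eq:pair}
D^++D^-=2\ell\,\Upsilon(y,y',u)+o_\p(\ell),\qquad D^+=\ell\,\Upsilon(y,y',u)+o_\p(\ell)\ \text{ if }\beta=3/2.
\end{equation}

Put $\delta_i^j=xg_j(i-s)+x'g_j(i-s')$, so that $\E D^\pm=\sum_j\sum_{i=1}^n\Phi_j(\delta_i^j)$. By \eqref{eq:g},
\[
\delta^j_{\lceil s+\ell t\rceil}-r^{k-H}\bigl(yt_+^{-\gamma}+y'(t-u)_+^{-\gamma}\bigr)\to0
\]
uniformly for $t$ bounded away from $0$ and $u$. The condition on the distance from $\Z$ gives $|\delta^j_{\lceil s+\ell t\rceil}|\le C(|t|^{-\gamma}+|t-u|^{-\gamma})$. By \eqref{eq:Phi}, small neighbourhoods of $0$, $u$ and infinity contribute uniformly little to the Riemann sums. Hence $\E D^\pm=\ell\Upsilon+o(\ell)$.

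For the variances let $\delta_i=1\wedge\max_j|\delta_i^j|$. Then $\sum_i\delta_i^z\le C_z\ell$ whenever $z\gamma>1$, in particular for $z=2$. The function $\delta\mapsto\var(f_j(Y+\delta)-f_j(Y))$ is bounded and tends to zero at the origin. As $\sum_i\delta_i^2=o(n)$, the covariances at lags $|i-i'|\le l_1$ contribute $o(n)=o(\ell^2)$ for each fixed $l_1$.

For larger lags we repeat the proof of Lemma~\ref{lem:cov}. The measure $M_j(\di t)$ is multiplied by $2(\cos t\delta_i^j-1)$ for $D^++D^-$, and by $e^{\I t\delta_i^j}-1$ for $D^+$. The respective contributions are at most
\[
C\sum_{|i-i'|>l_1}\rho_{|i-i'|}\delta_i^2\delta_{i'}^2\le C\ell^2\sup_{l>l_1}\rho_l
\qquad\text{and}\qquad C\sum_{i\ne i'}\rho_{|i-i'|}\delta_i\delta_{i'}.
\]
Letting $l_1\to\infty$ proves the first part of \eqref{eq:pair}. If $\beta=3/2$, then $\gamma>3/4$, and we choose $z\in(1,4/3)$ with $z\gamma>1$. The exponent $z'$ defined by $1/z'+2/z=2$ exceeds $2$, so $\sum_l\rho_l^{z'}<\infty$. By Young's inequality the second sum is $O(\ell^{2/z})=o(\ell^2)$. This proves \eqref{eq:pair}.

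Let $P(\ell)$ be the number of pairs of points of $N$ in $\cA(\ell)$. Mecke's formula \cite[Theorem~4.4]{LaPe} states that the expected sum over distinct $m$-tuples of points of $N$ is the $\mu^m$-integral of the expectation with the tuple added to $N$. It gives
\begin{equation}\label{eq:count}
\E P(\ell)=\mu^2(\cA(\ell))\asymp n\ell^{1-2\beta},\qquad\var P(\ell)=\mu^2(\cA(\ell))+O(n\ell^{2-3\beta}).
\end{equation}
The last term comes from two pairs that share one point.

\paragraph{Step 3: proof of (iii).}
Take $\ell=n^{1/(2\beta-1)}$. Then $\mu^2(\cA(\ell))\asymp1$ and $\E P(\ell)^2=O(1)$. Let $\eps=\min_\cB|\Upsilon|/4$ and $\pi_n=\p(|T_n|>\eps\ell)$. By \eqref{eq:pair}, with probability tending to one, one of $|T_n|$, $|T_n+D^+|$ and $|T_n+D^-|$ exceeds $\eps\ell$. Integrate over $\cA(\ell)$. Mecke's formula, the symmetry of $\nu_\alpha$ and the Cauchy--Schwarz inequality yield
\[
(1-o(1))\mu^2(\cA(\ell))\le\mu^2(\cA(\ell))\,\pi_n+2\bigl(\pi_n\E P(\ell)^2\bigr)^{1/2}.
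\]
Hence $\liminf\pi_n>0$.

\paragraph{Step 4: proof of (ii).}
Now $\beta=3/2$, and we use many scales at once. Fix $t\ne0$ and $R\in\mathbb N$, and choose $\eps>0$ with $\eps|t|\max_\cB|\Upsilon|\le1$. Put
\[
\epsilon_m=2^{-m}\eps,\qquad\ell_m=\epsilon_m\sqrt n,\qquad Q_n=\sum_{m=1}^R\epsilon_m\bigl(P(\ell_m)-\E P(\ell_m)\bigr).
\]
The sets $\cA(\ell_m)$ are disjoint and $\mu^2(\cA(\ell_m))\asymp\epsilon_m^{-2}$. As in \eqref{eq:count}, pairs sharing one point contribute $O(n^{-1/4})$ to the variance. So $\var Q_n\le CR+o(1)$, with $C$ independent of $R$. By Mecke's formula and \eqref{eq:pair},
\[
\E\bigl[Q_ne^{\I tT_n/\sqrt n}\bigr]=\E\bigl[e^{\I tT_n/\sqrt n}\bigr]\sum_{m=1}^R\epsilon_m\int_{\cA(\ell_m)}(e^{\I t\epsilon_m\Upsilon}-1)\Di\mu^2+o(1).
\]
Since $\Upsilon$ has constant sign on $\cB$, the imaginary part of the sum has modulus at least $|t|R/C$. The Cauchy--Schwarz inequality gives
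\[
\limsup_{n\to\infty}\bigl|\E e^{\I tT_n/\sqrt n}\bigr|\le\frac C{|t|\sqrt R}.
\]
As $R$ is arbitrary, the characteristic function tends to zero at every $t\ne0$. Integrating against a standard normal density gives $\E e^{-T_n^2/(2n)}\to0$. Thus $|T_n|/\sqrt n\to\infty$ in probability.\qed

\subsection{Proof of Theorem~\ref{thm:boot} and Corollary~\ref{cor:blend}}

We follow the classical approach of comparing limit laws along neighbouring parameter sequences, cf.\ \cite{Beran}. By compactness, it suffices to prove convergence of the coverage along sequences $\xn\to\xi_0$ in $\mathcal K$ that fall under one case of Theorem~\ref{thm:main}. Then $nA_n^{-1}(\xi_n-\xn)$ has a limit $\mathcal Z$, and $A_n/n=O(n^{-\eps})$ for some $\eps>0$.

Consider a second deterministic sequence $\xi'=\xn+O(A_n/n)$, and mark its quantities by primes. We show that under $\p_{\xi'}$ the sequence $nA_n^{-1}(\xi_n-\xi')$ also converges to $\mathcal Z$. This is clear if $\beta_0>2$. In the other cases we use $(\beta'-\beta)\log n\to0$.

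If $\beta_0=2$, then $\omega'/\omega\to1$ and $y^{\beta-\beta'}\to1$ uniformly on $[1,n]$. Changing the upper limit of integration in $B_n^2$ costs $o(n^{2/\beta})=o(B_n^2)$. Hence $B_n'/B_n\to1$. If $\beta_0<2$ and $d_0\ne0$, then likewise $b_n'/b_n\to1$.

If $\beta_0<2$ and $d_0=0$, then $k=1$ and $|d|^a=|d|^{1/(1-d)}=|d|(1+o(1))$. So, for one constant $c>0$,
\[
b_n=(c+o(1))n^{1/\beta}|d|,\qquad b_n'=(c+o(1))n^{1/\beta}|d'|.
\]
It follows that $b_n'-b_n=o(b_n)+O(n^{1/\beta-1}A_n)=o(A_n)$. In every case, Theorem~\ref{thm:main} gives the same limit $\mathcal Z$ along $\xi'$.

The vector $\mathcal Z$ either has a positive density on $\R^3$, or equals $v(\xi_0)$ times a variable with a positive density on $\R$. The distribution function of $|\mathcal Z|_*$ is therefore continuous, and strictly increasing on $[0,\infty)$. Let $u$ be its $(1-\delta)$-quantile. Since the sequence $\xi'$ was arbitrary,
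\[
\sup\bigl\{|nA_n^{-1}u_n(\xi')-u|:|\xi'-\xn|\le RA_n/n\bigr\}\to0\qquad\text{for every }R>0.
\]
As $\xi_n-\xn=O_\p(A_n/n)$, we obtain $nA_n^{-1}u_n(\xi_n)\to u$ in probability. The coverage thus tends to $\p(|\mathcal Z|_*\le u)=1-\delta$. This proves Theorem~\ref{thm:boot}.

For the corollary, note that $\alpha_{n,1}\to\alpha_0$ in probability and $\sum_k\chi_k=1$. With probability tending to one, only orders with $|k-2-1/\alpha_0|\le1$ receive weight, and all of them exceed $H_0+1/\alpha_0$. Let $F^{\xi,k}$ be the sequence \eqref{eq:Sigma2} of order $k$. By \eqref{eq:lin},
\[
n(\widetilde\xi_n-\xn)=T_n\Bigl(\sum_k\chi_k(\alpha_0)F^{\xi,k}\Bigr)+o_\p(\sqrt n).
\]
Proposition~\ref{prop:exp}(ii) gives the normal limit. The non-degeneracy argument of Section~\ref{sec:pmain} applies unchanged to this convex combination, because the quantities $\lambda_\sigma\sigma/\alpha$ and $\lambda_\alpha$ found there do not depend on $k$. The bootstrap statement follows as above with $A_n=\sqrt n$.\qed

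\end{document}
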